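# The Number of Least Squares Fits Needed to Match Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of $k$ ordinary least squares predictors, each fit on a random subset of the $p$ features, approaches the risk of optimal ridge regression at the rate $1/k$. We determine how much of this excess risk can be removed by choosing the subsets and their weights well. In the isotropic Gaussian model, the best excess risk for $1\ll k\ll p$ is $(C_*+o(1))/k$. The constant $C_*$ is explicit, is smaller than that of independent sampling, and is attained by using every feature equally often. When there are proportionally more examples than features, the lower bound persists for $k\le p^{1-\varepsilon}$ even if the subsets and signed weights of bounded total size are chosen after inspecting the data matrix. This range is essentially the largest possible: beyond $k=p\log^{14}p$, there are ensembles whose excess risk decays exponentially in $k/(p\log^{14}p)$.

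## 1 INTRODUCTION

*Feature subsampling* regularizes an ensemble even when its members are unregularized. LeJeune, Javadi, and Baraniuk (2020) made this precise for linear regression with isotropic Gaussian data. If $k$ ordinary least squares predictors are fit on independent random feature subsets of the right size, then the asymptotic risk of their average exceeds that of optimal *ridge regression* by $C_{\rm ind}/k$, for an explicit constant $C_{\rm ind}$. They also considered tuning the subset size to $k$ and rescaling the average, and they raised the question of unequal weights.

Later work has extended this calculation considerably. Risk formulas with a $1/k$ term are known for independent example subsamples (Du et al., 2023) and independent sketches (Patil and LeJeune, 2024). For a fixed number of prescribed, overlapping subsets, Ando and Komaki (2023) find the limiting risk and the best weights. Ruben and Pehlevan (2023) treat prescribed subsets with ridge penalties and correlated features. These results evaluate a given collection of subsets that is independent of the data.

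Much more is possible if the ensemble may depend on the data matrix $X\in\mathbb R^{n\times p}$. Ridge regression is *exactly* a convex combination of the $2^p$ subset regressions, with determinantal weights that depend on $X$ alone (Leamer and Chamberlain, 1976; see also Mutný et al., 2020). By Carathéodory's theorem, $O(p^2)$ of them suffice. The $1/k$ law must therefore fail eventually. We find its best constant and the ensemble size at which it fails, neither of which, to our knowledge, was known.

**Theorem 3.6 (informal statement).** *Let $p/n$ tend to a limit in $(0,1)$. Among ensembles of $k$ subset regressions with bounded total weight, chosen with full knowledge of $X$, the least excess risk over ridge regression is $(C_*+o(1))/k$ for $1\ll k\le p^{1-\varepsilon}$. For $k\ge p^{1+\varepsilon}$ it is smaller than every power of $1/p$.*

The main difficulty is the range of the lower bound. The interaction between two data-dependent members can be controlled to accuracy $p^{-1/2}$, so an argument that treats pairs separately stops at $k\approx\sqrt p$. We show that these errors cancel, to accuracy nearly $1/p$, in every ensemble that is close to ridge regression.

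**Contributions.** **[C1]** We find the optimal constant for ensembles fixed in advance, allowing arbitrary subset sizes, overlaps, and real weights, at every aspect ratio (Theorem 3.2). **[C2]** We prove a risk formula that holds simultaneously for all weightings of all subsets, which carries the lower bound over to data-dependent ensembles (Theorem 3.4). **[C3]** We construct ensembles of size $p\,\mathrm{polylog}(p)$ that escape the $1/k$ law (Theorem 3.5), and we show that this requires looking at $X$ (Section 4.2).

## 2 WEIGHTED ENSEMBLES OF LEAST SQUARES PREDICTORS

We work in the setting of the ridge equivalence theorem of LeJeune et al. (2020). Let $y=X\beta+\sigma z$, where $X$ has i.i.d. $\mathcal N(0,1)$ entries, $\beta\sim\mathcal N(0,p^{-1}I_p)$, and $z$ has i.i.d. centered entries of unit variance, all independent. The noise level $\sigma>0$ is fixed. We put $\gamma=p/(n-1)$ and assume that $\gamma$ converges to a limit in $(0,\infty)$ as $p\to\infty$.

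For $S\subseteq[p]$ with $|S|\le n-2$, let $\mathbf S$ consist of the columns of $I_p$ indexed by $S$. Least squares on the features in $S$, using all examples, returns $F_Sy$, where
$$F_S=\mathbf S(X\mathbf S)^\dagger,\qquad F_\emptyset=0.$$
An *ensemble* is an assignment $w$ of real weights to subsets. Its estimate is $F_wy$, where $F_w=\sum_Sw(S)F_S$. Its *size* $\|w\|_0$ is the number of nonzero weights, and its *total weight* is $\|w\|_1$. An ensemble may depend on $X$, but not on $y$. We call it *fixed* if it does not depend on $X$ either.

Given $X$, the risk of the estimate $Fy$ is
$$R_X(F)=\mathbb E_{\beta,z}\|Fy-\beta\|^2=p^{-1}\|I-FX\|_F^2+\sigma^2\|F\|_F^2 .$$
This quadratic is minimized by the ridge matrix $F_{\rm r}=(X^\top X+p\sigma^2I)^{-1}X^\top$. Hence the *excess risk* of an ensemble is
$$\mathcal E_X(w)=R_X(F_w)-R_X(F_{\rm r})=\|F_w-F_{\rm r}\|_X^2,\qquad \|F\|_X^2:=p^{-1}\|FX\|_F^2+\sigma^2\|F\|_F^2 .\tag{1}$$
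We write $\mathcal E(w)$ for the expectation of $\mathcal E_X(w)$ over $X$ with $w$ held fixed.

## 3 OPTIMAL ENSEMBLE RISK

Let $\alpha\in(0,\min\{1,\gamma^{-1}\})$ solve $(1-\alpha)(1-\alpha\gamma)=\sigma^2\alpha\gamma$. This is the optimal feature sampling rate of LeJeune et al. (2020). Their constant and ours are
$$C_{\rm ind}=\frac{1-\alpha}{1-\alpha\gamma},\qquad C_*=\frac{\alpha\gamma(1-\alpha)}{1-\alpha^2\gamma}\;C_{\rm ind}<C_{\rm ind}.$$

We first rearrange their pairwise bias and variance terms into a form suited to lower bounds. For two subsets $S,T$, write $a=|S|/p$, $b=|T|/p$, and $q=|S\cap T|/p$. Proofs not given here are in the Appendix.

**Lemma 3.1 (excess risk).** *There is a number $\rho=O(1/p)$, independent of $w$, such that*
$$\mathcal E(w)=\frac1\alpha\Big(\alpha-\sum_Sw(S)\frac{|S|}p\Big)^2+\sum_{S,T}w(S)w(T)H(S,T)+\rho,$$
*where*
$$H(S,T)=\frac{q-ab+\gamma q(a-\alpha)(b-\alpha)}{\alpha(1-\gamma q)} .$$
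*The uniform average $u$ over all subsets of size $\lfloor\alpha p\rfloor$ satisfies $\mathcal E(u)=O(1/p)$.*

The part of $H$ that is linear in $q-ab$ measures how unevenly the features are used, and it can be eliminated. A rank argument shows that the higher powers cannot.

**Theorem 3.2 (fixed ensembles).**

*(i) For every $\varepsilon>0$ there is a constant $k_0$ such that, for all large $p$, every fixed ensemble of size at most $k$ satisfies*
$$\mathcal E(w)\ge\frac{C_*-\varepsilon}{k+k_0}-\frac{k_0}p .$$

*(ii) For all sufficiently large $k\le p$, there are $k$ subsets, with each feature lying in exactly $\lfloor\alpha k\rfloor$ of them, whose equally weighted ensemble satisfies*
$$\mathcal E(w)\le\frac{C_*}k+O\Big(\frac1{k^2}+\frac1p\Big).$$

Part (i) places no restriction on the weights. To treat ensembles that depend on $X$, we need all subproblems to be well conditioned.

**Assumption 3.3 (tall data).** The limit of $\gamma$ is less than $1$.

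**Theorem 3.4 (uniform risk formula).** *Under Assumption 3.3, for every $\varepsilon>0$, with probability tending to one, all ensembles of all sizes simultaneously satisfy*
$$|\mathcal E_X(w)-\mathcal E(w)|\le\varepsilon\,\mathcal E(w)+p^{\varepsilon-1}\big(1+\|w\|_1^2\big).$$

Knowledge of $X$ is thus of no first-order use until the excess risk is about $1/p$. At that point it becomes very useful.

**Theorem 3.5 (exponential convergence).** *Under Assumption 3.3, with probability tending to one, for every $k\ge p\log^{14}p$ there is an ensemble with $\|w\|_0\le k$ and $\|w\|_1\le1+o(1)$ such that*
$$\mathcal E_X(w)\le\exp\Big(-\frac k{p\log^{14}p}\Big).$$

Combining these results gives our main theorem.

**Theorem 3.6.** *Suppose that Assumption 3.3 holds. Fix $W>1$ and $\varepsilon>0$, and let*
$$\mathcal E_k^*(X)=\inf\{\mathcal E_X(w):\|w\|_0\le k,\ \|w\|_1\le W\}.$$
*If $k\to\infty$ and $k\le p^{1-\varepsilon}$, then $k\,\mathcal E^*_k(X)/C_*\to1$ in probability. If $k\ge p^{1+\varepsilon}$, then $\mathcal E_k^*(X)\le\exp(-p^{\varepsilon/2})$ with probability tending to one.*

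*Proof.* Apply Theorems 3.2 and 3.4 with an arbitrarily small $\varepsilon'<\varepsilon$. For $k\le p^{1-\varepsilon}$ all additive errors are $o(1/k)$, which gives the first claim. The second follows from Theorem 3.5. ∎

## 4 DISCUSSION

### 4.1 The Size Needed for a Given Accuracy

Suppose that Assumption 3.3 holds, the total weight is bounded by $W>1$, and the target excess risk is $e\to0$. If $e\ge p^{\varepsilon-1}$, then $(1+o(1))C_*/e$ members are necessary and sufficient. If $p^{-A}\le e\le1/p$ for a fixed $A$, the answer is $p^{1+o(1)}$.

In the first regime, balancing the features is the only improvement available to first order. It is the analogue for features of the balanced bootstrap (Davison et al., 1986), and the gain can be substantial. For $\gamma=1/2$ and $\sigma=1$ we have $\alpha=2-\sqrt2$ and $C_{\rm ind}/C_*\approx6.8$, so independent sampling needs almost seven times as many members. Unequal subset sizes, negative weights, and searching over subsets using $X$ give no further first-order gain.

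### 4.2 The Role of the Data Matrix

Least squares is equivariant under rescaling a feature, and ridge regression is not. A fixed ensemble therefore cannot respond correctly to fluctuations in the column norms of $X$.

**Proposition 4.1.** *There is $c>0$ such that, for all large $p$, every fixed ensemble satisfies $\mathcal E(w)\ge c/p$, whatever its size and weights.*

The dependence on $X$ in Theorem 3.5 is thus necessary. Comparing the two results also shows that the factor $p^{\varepsilon-1}$ in Theorem 3.4 cannot be replaced by $o(1/p)$.

## 5 FUTURE DIRECTIONS

### 5.1 The Transition

We have located the transition only up to a factor $p^{o(1)}$. Its shape for $k$ proportional to $p$ remains open. Theorem 3.5 is an existence result, and we have not given an efficient algorithm for it.

### 5.2 Larger Classes of Ensembles

Our lower bound for data-dependent ensembles uses Assumption 3.3 and weakens as $\|w\|_1$ grows. Theorem 3.2 has neither restriction, which suggests that both can be removed. Members that also subsample examples, and subsets chosen using $y$, lie outside our analysis.

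## A USEFUL LEMMAS

Constants in $O(\cdot)$ and $\lesssim$ may depend on $\sigma$, $\varepsilon$, and the limit of $\gamma$. "With high probability" means with probability tending to one. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For any family $(f_S)$ we write $f_v=\sum_Sv(S)f_S$.

A *kernel* is a function $A(S,T)$ of two subsets. We put $A(v,v')=\sum_{S,T}v(S)v'(T)A(S,T)$ and $A(v)=A(v,v)$. **Products and functions of kernels are taken entrywise.** By the Schur product theorem, $0\preceq A\preceq A'$ and $0\preceq B\preceq B'$ imply $0\preceq AB\preceq A'B'$.

In this section, families have at most $4^p$ members, all dimensions are $p^{O(1)}$, and $g$ is a standard Gaussian vector. Suppose that $\|M_S\|\le b$ for all $S$. Sampling $l$ indices from $|v|/\|v\|_1$ and applying symmetrization and the matrix Khintchine inequality (Maurey's method) gives a sum $v'$ of $l$ point masses, each of weight $\pm\|v\|_1/l$, with
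$$\|M_v-M_{v'}\|\lesssim b\,\|v\|_1\sqrt{(\log p)/l}.\tag{2}$$

The next two lemmas are proved in Section G. The first is a restricted isometry estimate in the manner of Rudelson and Vershynin (2008) and Krahmer et al. (2014). The second iterates an inequality of Pisier (1986) over derivatives, an idea found in Adamczak and Wolff (2015).

**Lemma A.1.** *If $\|M_S\|\le b$ for all $S$, then there is a random variable $\xi$ with $\mathbb E\xi^2\lesssim b^2p\log^3p$ such that*
$$\big|\,\|M_vg\|-\|M_v\|_F\big|\le\xi\|v\|_1\quad\text{for all }v.$$

**Lemma A.2.** *Let $f_S(g)$ be vector-valued polynomials of degree at most $h=O(1)$. Regard $\nabla^jf_S(g)$ as a linear map from its last argument to tensors with the Frobenius norm. Suppose that this map has norm at most $b(g)$ for all $S$ and $1\le j\le h$. Then there is a random variable $\xi$ with $\mathbb E\xi^2\lesssim p\log^3p\;\mathbb Eb(g)^2$ such that*
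$$\|f_v(g)\|\le\sum_{j=0}^h(\pi/2)^j\|\mathbb E\nabla^jf_v\|_F+\xi\|v\|_1\quad\text{for all }v.$$

## B PROOF OF LEMMA 3.1 (EXCESS RISK)

Let $B_S=I-F_SX$. We use the identities
$$\mathbb E\langle F_S,F_T\rangle=\frac{\gamma q}{1-\gamma q},\qquad\frac1p\mathbb E\langle B_S,B_T\rangle=\frac{1-a-b+q}{1-\gamma q}.\tag{3}$$
They are the full-sample case of Lemmas 3.2 and 3.3 of LeJeune et al. (2020), and we recall the argument. Given the columns in $S\cap T$, the matrices $F_S$ and $F_T$ are independent. Both have conditional mean $F_{S\cap T}$, as one sees by reflecting the orthogonal complement of those columns. The inverse Wishart mean then gives the first identity. Column $j$ of $B_S$ vanishes for $j\in S$, and each $j\notin S\cup T$ contributes $1+\mathbb E\langle F_S,F_T\rangle$. This gives the second.

Since $\operatorname{tr}F_SX=|S|$ and $1+\gamma+\gamma\sigma^2=\gamma\alpha+1/\alpha$,
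$$\mathbb E\langle F_S,F_T\rangle_X=\frac{q(\gamma\alpha+1/\alpha-\gamma a-\gamma b)}{1-\gamma q}=\frac{ab}\alpha+H(S,T).$$
Writing $\bar a=\sum_S w(S)|S|/p$, we obtain
$$\mathbb ER_X(F_w)=1-2\bar a+\bar a^2/\alpha+H(w)=1-\alpha+(\alpha-\bar a)^2/\alpha+H(w).$$
This is the claimed formula with $\rho=1-\alpha-\mathbb ER_X(F_{\rm r})$.

For independent $S,T\sim u$, the variable $q-ab$ has mean zero and variance $O(1/p)$, so $H(u)=O(1/p)$. Hence $0\le\mathcal E(u)=\rho+O(1/p)$. It remains to bound $\rho$ from above.

Let $\lambda=p\sigma^2$ and $x=p^{-1}\mathbb E\operatorname{tr}XF_{\rm r}$. Then
$$\mathbb ER_X(F_{\rm r})=1-x=\lambda\,\mathbb E[(X^\top X+\lambda I)^{-1}]_{11}=\mathbb E\frac\lambda{\lambda+X_1^\top(I-M)X_1},$$
where $X_1$ is the first column and $M$ is the ridge hat matrix of the other columns. Interlacing gives $\mathbb E\operatorname{tr}M\ge px-1$, so Jensen's inequality gives $1-x\ge\lambda/(\lambda+n+1-px)$. With $\gamma'=p/(n+1)$, this reads $(1-x)(1-\gamma'x)\ge\sigma^2\gamma'x$. Since $x<\min\{1,1/\gamma'\}$, it is at most the smaller root of the corresponding quadratic, which is $\alpha+O(1/p)$. Thus $\rho=x-\alpha\le O(1/p)$. ∎

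## C PROOF OF THEOREM 3.2 (FIXED ENSEMBLES)

**Lower bound.** The kernel $Q=q-ab$ is the covariance of the indicators of $S$ and $T$, so $Q\succeq0$. Hence $\zeta=\gamma Q/(1-\gamma ab)\succeq0$. Its diagonal entries $\gamma a(1-a)/(1-\gamma a^2)$ are below $1$ because $\gamma a<1$. We have
$$\frac Q{1-\gamma q}=\frac1\gamma\Big(\zeta+\frac{\zeta^2}{1-\zeta}\Big),\qquad\frac{\gamma q}{1-\gamma q}\succeq\sum_{j\ge1}\gamma^ja^jb^j .$$
With $M=\zeta(1-\zeta)^{-1/2}$, it follows that
$$H\succeq\frac{M^2}{\alpha\gamma}+\frac1\alpha\sum_{j\ge1}\gamma^j\,a^j(a-\alpha)\,b^j(b-\alpha).\tag{4}$$

The kernel $M$ is a power series in $Q$ and $ab$ with nonnegative coefficients. Any finite truncation $M_0$ therefore satisfies $0\preceq M_0\preceq M$ and $M_0^2\preceq M^2$. Its diagonal is $M_0(S,S)=\varphi(a)$ for a polynomial $\varphi$ with $\varphi(0)=0$. At $a=\alpha$, the diagonal of $M^2/(\alpha\gamma)$ equals $C_*$. We can thus choose a truncation of bounded degree with $\varphi(\alpha)^2/(\alpha\gamma)\ge C_*-\varepsilon$.

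Next we use the rank argument behind the bounds of Welch (1974) and Vybíral (2020). Write $M_0(S,T)=\langle\psi_S,\psi_T\rangle$. The matrix $A=\sum_Sw(S)\psi_S\psi_S^\top$ has rank at most $k$, so
$$M_0^2(w)=\|A\|_F^2\ge\frac{(\operatorname{tr}A)^2}k,\qquad\operatorname{tr}A=\sum_Sw(S)\varphi(a).$$
Put $x_0=\alpha-\sum_Sw(S)a$ and $x_j=\sum_Sw(S)a^j(a-\alpha)$ for $j\geq1$. Lemma 3.1 and (4) give
$$\mathcal E(w)-\rho\ge\frac{(\operatorname{tr}A)^2}{\alpha\gamma k}+\frac1\alpha\sum_{j\ge0}\gamma^jx_j^2 .$$

The polynomial $\varphi(a)-\varphi(\alpha)a/\alpha$ vanishes at $0$ and $\alpha$, so it is a finite sum $\sum_{j\ge1}c_ja^j(a-\alpha)$. Therefore
$$\varphi(\alpha)=\operatorname{tr}A+\frac{\varphi(\alpha)}\alpha x_0-\sum_{j\ge1}c_jx_j .$$
By Cauchy–Schwarz, $\varphi(\alpha)^2\le(\alpha\gamma k+O(1))(\mathcal E(w)-\rho)$, which proves (i).

**Upper bound.** Independently for each feature, choose uniformly the $\ell=\lfloor\alpha k\rfloor$ subsets that contain it. The normalized sizes have mean $\ell/k=\alpha+O(1/k)$. The normalized overlaps of distinct members have mean $\ell(\ell-1)/(k(k-1))$. All have variance at most $1/p$.

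Condition on the event that all normalized sizes are at most $\alpha+c$, where $c>0$ is a constant that keeps $\gamma(\alpha+c)$ bounded away from $1$. For large $k\le p$, this event fails with probability exponentially small in $p$, and on it $H$ has bounded derivatives in $(a,b,q)$. By Taylor's theorem, the average of the formula in Lemma 3.1 equals its value at the mean sizes and overlaps, up to $O(1/p)$.

At these means, $Q=\alpha(1-\alpha)+O(1/k)$ on the diagonal and $Q=-\alpha(1-\alpha)/k+O(1/k^2)$ off it. The average excess risk is therefore
$$\frac1k\Big(\frac{1-\alpha}{1-\alpha\gamma}-\frac{1-\alpha}{1-\alpha^2\gamma}\Big)+O\Big(\frac1{k^2}+\frac1p\Big).$$
The first bracket equals $C_*$, and some realization does at least as well as the average. ∎

## D PROOF OF THEOREM 3.4 (UNIFORM RISK FORMULA)

In Sections D–F we divide $X$ by $\sqrt n$ and define $F_S$ and $B_S$ from the rescaled matrix. The ridge penalty becomes $\lambda=p\sigma^2/n$, and the norm in (1) becomes $\|F\|_X^2=\|FX\|_F^2/p+\sigma^2\|F\|_F^2/n$. Under Assumption 3.3, all singular values of $X$ lie between two positive constants on an event $\Omega$ of probability $1-e^{-cp}$. Throughout this section, $L$ denotes a power of $\log p$ that may change from line to line.

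The proof removes a small block of columns and derives a self-consistent equation for the pairwise interactions. The equation is solved in a norm that is small on differences of nearly optimal ensembles.

### D.1 Kernels and Norms

Let $\kappa_S=n/(n-|S|)$ and $P_S=\kappa_S(I_n-XF_S)$. Then
$$\operatorname{tr}P_S=n,\qquad P_S^2=\kappa_SP_S,\qquad F_SP_S=0.\tag{5}$$
Define the random kernels
$$K_1=\tfrac1n\langle P_S,P_T\rangle,\qquad K_2=\tfrac1n\langle F_S,F_T\rangle,\qquad K_3=\tfrac1n\langle B_S,B_T\rangle.$$
Put $t=|S\cap T|/n$, $\bar t=|S^c\cap T^c|/n$, and $K=1/(1-t)$, and let
$$\Gamma_1=K_1-K,\qquad\Gamma_2=K_2-tK,\qquad\Gamma_3=K_3-\bar tK.$$

Each entry of each $\Gamma_i$ has mean $O(1/p)$. For $i=2,3$ this follows from (3). For $i=1$, condition on the columns in $S\cap T$. Then $P_S$ and $P_T$ are independent, and by rotational invariance both have mean $P_{S\cap T}$. Thus $\mathbb EK_1=K$.

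On $\Omega$, the matrices $P_S,F_S,B_S$ have bounded operator norm and are $O(1)$-Lipschitz in $X$ for the Frobenius norm. So each $K_i(S,T)$ is bounded and $O(1/p)$-Lipschitz in the standard Gaussian matrix $\sqrt nX$. Extend it from $\Omega$ with the same bounds. This changes its mean by an exponentially small amount, since $\mathbb EK_i(S,T)^2=O(1)$. Gaussian concentration and a union bound over $4^p$ pairs give, with high probability,
$$\max_{i,S,T}|\Gamma_i(S,T)|\lesssim p^{-1/2}.\tag{6}$$

We may assume $\varepsilon<1$. Set
$$m=\lceil p^{1-\varepsilon/4}\rceil,\qquad\delta=m/n,\qquad\tau^2=1/(\delta m)\asymp p^{\varepsilon/2-1},$$
and define norms on weights and on kernels by
$$\|v\|_*^2=K(v)+\tau^2\|v\|_1^2,\qquad [A]=\sup_{\|v\|_*,\|v'\|_*\le1}|A(v,v')|.$$
Let $\Lambda=1+\sum_i[\Gamma_i]$, which is finite. Write $A\approx A'$ if $[A-A']\le L\sqrt\delta\,\Lambda$. We will show that, with high probability,
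$$\Gamma_1\approx0,\qquad\Gamma_2\approx0,\qquad\Gamma_3\approx0.\tag{7}$$
This gives $\Lambda-1\le L\sqrt\delta\Lambda$, and hence $[\Gamma_i]=o(1)$.

We need three properties of these norms.

**(a)** A kernel $A$ with entries $O(1/m)$ has $[A]\lesssim1/(m\tau^2)=\delta$.

**(b)** For fixed $r$, we have $K^r(v)\le L\|v\|_*^2$. Indeed, $K^r=\sum_j\binom{j+r-1}jt^j$, and $t\le p/n$ is bounded away from $1$. The terms with $j\le C\log p$ sum to a kernel $\preceq LK$. For large $C$, the remaining terms sum to $O(1/p)$ entrywise.

**(c)** Call $M$ a *mixture* if $M(S,T)=\sum_\phi\mu_\phi\,\phi(S)\phi(T)$ with $|\phi|\le1$, $\mu_\phi\ge0$, and $\sum\mu_\phi=O(1)$. Sums and products of two mixtures are mixtures. For a mixture,
$$(MA)(v,v')=\sum_\phi\mu_\phi A(v\phi,v'\phi),\qquad\sum_\phi\mu_\phi\|v\phi\|_*^2\lesssim(MK)(v)+\tau^2\|v\|_1^2 .\tag{8}$$
The kernels $t,\bar t,K$ are mixtures, and each is $\preceq2K$. By (8), (b), and Cauchy–Schwarz, multiplication by any of them preserves $\approx$.

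### D.2 Removing a Block of Columns

Let $J$ be a uniformly random $m$-subset of $[p]$, with selection matrix $\mathbf J$, and put $Z=X\mathbf J$. We write $\mathbb E_J$ for the average over $J$ with $X$ fixed. A superscript $\circ$ means that each subset $S$ is replaced by $S\setminus J$. Let $q_J=|S\cap T\cap J|/m$ and
$$\mathcal K=1+q_J+\kappa_S^\circ\kappa_T^\circ+K_1^\circ+K_2^\circ .$$
This is a sum of positive semidefinite kernels, none of which depends on $Z$. We claim that, on the event (6), for fixed $r$ and all $v$,
$$\mathbb E_J\mathcal K^r(v)\le L\Lambda\|v\|_*^2.\tag{9}$$

Write $\mathcal K=M+\Gamma^\circ$, where $\Gamma=\Gamma_1+\Gamma_2$ and $M=q_J+\kappa_S^\circ\kappa_T^\circ+2K^\circ$ is a mixture. By (6), entrywise,
$$\mathcal K^r=M^r+rM^{r-1}\Gamma^\circ+O(1/p).$$
Since $t^\circ\preceq t$, we have $K^\circ\preceq K$. Pushing $v$ forward under $S\mapsto S\setminus J$ therefore gives $|\Gamma^\circ(v)|\le\Lambda\|v\|_*^2$. Also $\kappa_S=K(S,[p])$, so Cauchy–Schwarz gives $\kappa_S\kappa_T\preceq CK$. Hence $M\preceq C(q_J+K)$, and (8) yields
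$$\mathcal K^r(v)\lesssim\Lambda\big((q_J+K)^r(v)+\tau^2\|v\|_1^2\big).$$
Each entry of $q_J$ has mean $q=(n/p)t$ and variance at most $1/m$. Thus $\mathbb E_J(q_J+K)^r=(q+K)^r+O(1/m)$ entrywise, and (9) follows from (a) and (b).

### D.3 Expansion in the Removed Block

Let $D$ be the $m\times m$ diagonal indicator matrix of $S\cap J$, and let $d=\operatorname{tr}D/m$. Suppressing the subscript $S$, put
$$\Delta=Z^\top P^\circ Z-I,\quad N=(D+D\Delta D)^\dagger,\quad U=\mathbf J-F^\circ Z,\quad\theta=(1-\delta\kappa^\circ d)^{-1}.$$
Block inversion gives
$$F=F^\circ+UNZ^\top P^\circ,\qquad P=\theta\,(P^\circ-P^\circ ZNZ^\top P^\circ),$$
and consequently
$$F^\top\mathbf J=P^\circ ZN,\qquad PX\mathbf J=\theta P^\circ Z(I-N-N\Delta),\qquad B\mathbf J=U(I-N-N\Delta).$$

**Lemma D.1.** *There is a constant $r$ such that the following holds with high probability. There are numbers $\xi_J$ with $\mathbb E_J\xi_J^2\le L$ such that, for all $J$ and $v$,*
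$$\|R_v\|_F\lesssim s\sqrt{\mathcal K^r(v)}+\xi_J\|v\|_1.\tag{10}$$
*Here either $s^2=\delta m$ and $R$ is one of the families*
$$F^\top\mathbf J-P^\circ ZD,\qquad PX\mathbf J-P^\circ Z(I-D),\qquad B\mathbf J-U(I-D),$$
*or $s^2=\delta n$ and $R$ is $P-P^\circ$ or $F-F^\circ$.*

*Proof.* **Truncation.** Fix $S$ and $J$, and condition on the columns outside $J$. The set
$$\{Z':\|Z'\|\le C,\ \|Z'^\top P^\circ Z'-I\|\le C\sqrt\delta\}$$
has probability at least $1/2$. By Gaussian concentration, $Z$ is within Frobenius distance $O(1)$ of this set except with probability $8^{-p}$. With high probability, then, for all $S$ and $J$ the matrix $\Delta$ is the sum of a matrix of operator norm $O(\sqrt\delta)$ and a matrix of Frobenius norm $O(1)$.

Choose a constant $l_0$ with $\delta^{l_0}\le1/p$. Then $\|(D\Delta D)^{l_0}\|_F\lesssim1$. On $\Omega$ we also have $\|N\|\lesssim1$, because the nonzero block of $D+D\Delta D$ is $\kappa^\circ$ times a Schur complement in $\mathbf S^\top X^\top X\mathbf S$. Now
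$$N=\sum_{l<l_0}(-D\Delta D)^lD+N(-D\Delta D)^{l_0},\qquad\theta=\sum_{l<l_0}(\delta\kappa^\circ d)^l+O(1/p).$$
Dropping the two remainders changes each $R_S$ by $O(1)$ in Frobenius norm, which we absorb into $\xi_J$.

What remains is a signed sum of boundedly many *words*. A word is a scalar $(\kappa^\circ)^i(\delta d)^j$ times either $P^\circ$ or a product of bounded length
$$V_0V_1\cdots V_lV_{l+1},\qquad V_0\in\{\mathbf J,P^\circ Z,F^\circ Z\},\quad V_1,\dots,V_l\in\{D,\Delta\},\quad V_{l+1}\in\{I,Z^\top P^\circ\}.$$
The *skeleton* $V^\flat$ of a word $V$ is obtained by replacing $P^\circ$ and $F^\circ$ by $I_n$ (also inside $\Delta$), $D$ and $\mathbf J$ by $I_m$, and $\kappa^\circ$ and $d$ by $1$.

Every word that occurs satisfies $\mathbb E\|V^\flat\|_F^2\lesssim s^2$. To see this, recall that $\|Z\|$ and $\|Z^\top Z-I\|/\sqrt\delta$ have bounded moments of every fixed order. In the first three families, each word has $m$ columns and contains a factor $\Delta$ or $\delta$. In the last two, each word has rank at most $m=\delta n$ or contains a factor $\delta$.

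**Fluctuations of a word.** Condition on the columns outside $J$, assuming that their singular values obey the bounds defining $\Omega$. We apply Lemma A.2 to a word $V$, as a polynomial in $g=\sqrt nZ$.

A term of $\nabla^jV$ replaces $j$ occurrences of $Z$ by arguments and carries a factor $n^{-j/2}$. Fix one argument, of Frobenius norm $1$. The Frobenius norm over the output and the other $j-1$ arguments is the product of the Frobenius norms of the $j$ matrix products into which those arguments cut the word. Up to bounded powers of $1+\|Z\|$, the product containing the fixed argument has Frobenius norm $O(1)$, and each of the others has Frobenius norm $O(\sqrt n)$. So we may take $b(g)\lesssim n^{-1/2}(1+\|Z\|)^{O(1)}$, and Lemma A.2 gives $\mathbb E\xi^2\le L$.

**Expected derivatives of a word.** By Wick's formula, $\mathbb E\nabla^jV$ is a sum of boundedly many tensors $\mathcal T_S$. There is one for each way of leaving $j$ ordered occurrences of $Z$ open and pairing the rest. The two occurrences within one factor $\Delta$ are never paired together, because $\operatorname{tr}P^\circ=n$ makes $\Delta$ centered.

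A pairing joins row indices to row indices and column indices to column indices. Thus $\mathcal T_S$ is a scalar multiple of a tensor product of matrices, one for each chain joining two free indices, and each closed chain contributes a trace. By (5), the possibilities are as follows.

- An open chain on the $n$-dimensional side carries $(\kappa^\circ)^lP^\circ$, $F^\circ$, or $0$. A closed one contributes $n(\kappa^\circ)^l$.
- An open chain on the $m$-dimensional side carries $D$ or $I_m$, possibly preceded by $\mathbf J$. A closed one contributes $md$ or $m$.

Let $\mathcal T^\flat$ be the corresponding tensor for the skeleton. Unless it vanishes, the kernel $\langle\mathcal T_S,\mathcal T_T\rangle$ is $\|\mathcal T^\flat\|_F^2$ times a product of boundedly many of the kernels
$$1,\quad\kappa^\circ_S\kappa^\circ_T,\quad d_Sd_T,\quad q_J,\quad K_1^\circ,\quad K_2^\circ.$$
Each of these is $\preceq\mathcal K$, using $d_Sd_T\preceq q_J$. Hence $\|\mathcal T_v\|_F^2\le\|\mathcal T^\flat\|_F^2\,\mathcal K^r(v)$ for a constant $r$.

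The tensors $\mathcal T^\flat$ have nonnegative entries and sum to $\mathbb E\nabla^jV^\flat$. By Bessel's inequality for the Hermite expansion,
$$\|\mathcal T^\flat\|_F^2\le\|\mathbb E\nabla^jV^\flat\|_F^2\le j!\,\mathbb E\|V^\flat\|_F^2\lesssim s^2 .$$
Lemma A.2 now gives (10). Set $\xi_J=0$ when the columns outside $J$ violate the singular value bounds, which never happens on $\Omega$. Then $\mathbb E_X\mathbb E_J\xi_J^2\le L$, and Markov's inequality gives $\mathbb E_J\xi_J^2\le L$ with high probability. ∎

### D.4 The Self-Consistent Equation

Take $\|v\|_*,\|v'\|_*\le1$, so that both total weights are at most $1/\tau=\sqrt{\delta m}$. For matrices $Y,Y'$ with $p$ columns,
$$\frac1n\langle Y,Y'\rangle=\frac p{nm}\,\mathbb E_J\langle Y\mathbf J,Y'\mathbf J\rangle .$$
We evaluate the right side for $(Y,Y')=(F_v^\top,P_{v'}X)$, $(F_v^\top,F_{v'}^\top)$, and $(B_v,B_{v'})$ by making three replacements.

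*First, replace each block by its leading term in Lemma D.1.* By (9) and (10), each remainder has mean square norm at most $L\delta\Lambda m$ under $\mathbb E_J$.

To bound the leading terms, apply Lemma A.1, conditionally on the columns outside $J$, to the maps $Z\mapsto P^\circ ZD$ and $Z\mapsto P^\circ Z(I-D)$ as one family. Apply it also to $Z\mapsto F^\circ Z(I-D)$. As functions of $\sqrt nZ$, these maps have norm $O(n^{-1/2})$. After enlarging $\xi_J$, the norm of any combination of total weight $O(1/\tau)$ is therefore within $\xi_J\sqrt{\delta m}$ of its root mean square over $Z$. For weights $v$, this root mean square is $O(\sqrt{m\mathcal K^2(v)})$. The remaining leading term $\mathbf J(I-D)$ obeys the same bound, does not depend on $Z$, and occupies different rows from all the matrices $F^\circ Z(I-D)$.

By (9), the leading terms have mean square norm at most $L\Lambda m$. By Cauchy–Schwarz, the first replacement costs at most $L\sqrt\delta\Lambda$.

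*Second, replace the inner products of the leading terms by their means over $Z$.* By polarization of the estimate just obtained from Lemma A.1, this also costs at most $L\sqrt\delta\Lambda$. We arrive at the three kernels
$$\frac p{nm}\mathbb E_J\big[|(S\setminus T)\cap J|\,K_1^\circ\big],\qquad\frac p{nm}\mathbb E_J\big[|S\cap T\cap J|\,K_1^\circ\big],\qquad\frac p{nm}\mathbb E_J\big[|S^c\cap T^c\cap J|\,(1+K_2^\circ)\big].$$

*Third, remove the superscripts $\circ$.* Let $\phi_j(S)$ and $\phi'_j(S)$ each denote $\mathbf 1\{j\in S\}$ or $\mathbf 1\{j\notin S\}$, as appropriate. The terms involving $K_1^\circ$ have the form
$$\frac pn\,\mathbb E_J\frac1{nm}\sum_{j\in J}\langle P^\circ_{v\phi_j},P^\circ_{v'\phi_j'}\rangle .$$
The kernel $m^{-1}\sum_{j\in J}\phi_j(S)\phi_j(T)$ is $\preceq2\mathcal K$. Applying (10) to $v\phi_j$ and then using (9) gives
$$\mathbb E_J\frac1{nm}\sum_{j\in J}\|(P-P^\circ)_{v\phi_j}\|_F^2\le L\delta\Lambda,\qquad\mathbb E_J\frac1{nm}\sum_{j\in J}\|P^\circ_{v\phi_j}\|_F^2\le L\Lambda .$$
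The same bounds hold for $F$. Hence this replacement too costs at most $L\sqrt\delta\Lambda$.

The averages over $J$ are now explicit, and we have proved
$$\frac1n\langle F_S^\top,P_TX\rangle\approx\frac{|S\setminus T|}nK_1,\qquad K_2\approx tK_1,\qquad K_3\approx\bar t\,(1+K_2).\tag{11}$$
On the other hand, $XF_S=I-P_S/\kappa_S$ gives the exact identity
$$\frac1n\langle F_S^\top,P_TX\rangle=\frac1n\operatorname{tr}(P_TXF_S)=1-\Big(1-\frac{|S|}n\Big)K_1 .$$
Comparing it with the first relation in (11) yields $(1-t)K_1\approx1$. Multiplying by $K$, as (c) permits, gives $\Gamma_1\approx0$. The other two relations then give $\Gamma_2\approx t\Gamma_1\approx0$ and, since $1+tK=K$, $\Gamma_3\approx\bar t\,\Gamma_2\approx0$. This proves (7).

### D.5 Conclusion

Since $F_\emptyset=0$, we can adjust $v(\emptyset)$ so that $\sum_Sv(S)=0$. This leaves $F_v$ unchanged and at most doubles $\|v\|_1$. For such $v$,
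$$\|F_v\|_X^2=\frac npK_3(v)+\sigma^2K_2(v),\qquad\mathbb E\|F_v\|_X^2\ge\sigma^2K(v)-O(\|v\|_1^2/p),$$
where the second statement uses $tK=K-1$. As $[\Gamma_i]=o(1)$, we conclude that, uniformly in $v$,
$$\|F_v\|_X^2=(1+o(1))\,\mathbb E\|F_v\|_X^2+o(\tau^2)\|v\|_1^2 .$$
Take $v=w-u$. Lemma 3.1 gives $\mathcal E(u)=O(1/p)$, so $\mathcal E_X(u)\le\tau^2$ with high probability. The triangle inequality in (1) now gives
$$\sqrt{\mathcal E_X(w)}=(1+o(1))\sqrt{\mathcal E(w)}+O\big(\tau(1+\|w\|_1)\big).$$
Squaring and using $\tau^2=o(p^{\varepsilon-1})$ completes the proof. ∎

## E PROOF OF THEOREM 3.5 (EXPONENTIAL CONVERGENCE)

Let $G=X^\top X$ and $A_S=\mathbf S(\mathbf S^\top G\mathbf S)^{-1}\mathbf S^\top$, so that $F_S=A_SX^\top$. On $\Omega$,
$$\|A_S\|\lesssim1,\qquad\mathcal E_X(w)\lesssim\|A_w-(G+\lambda I)^{-1}\|^2.\tag{12}$$
For $V=\operatorname{diag}(x)$ with $x\ge0$, we have $\det(I+GV)=\sum_S\det(\mathbf S^\top G\mathbf S)\prod_{i\in S}x_i$. Differentiating in $G$ gives the identity of Leamer and Chamberlain (1976):
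$$V(I+GV)^{-1}=\sum_S\frac{\det(\mathbf S^\top G\mathbf S)\prod_{i\in S}x_i}{\det(I+GV)}\,A_S .\tag{13}$$
The right side is a convex combination, and $V=I/\lambda$ gives $(G+\lambda I)^{-1}$. We will sample from this combination and then repeatedly correct the sampling error using the following lemma.

**Lemma E.1.** *With high probability, every symmetric $p\times p$ matrix $E$ equals $A_v$ for some $v$ with $\|v\|_1\lesssim\sqrt p\,\log^6p\;\|E\|$.*

*Proof.* For $i\ne j$, let $\omega_{ij}=\sum_{l\ne i,j}G_{il}^2G_{jl}^2$. With high probability, $\Omega$ holds and
$$|G_{ij}|\lesssim\sqrt{(\log p)/p},\qquad\omega_{ij}\gtrsim1/p\qquad\text{for all }i\ne j.\tag{14}$$
The first bound is standard. For the second, condition on columns $i$ and $j$, with well-conditioned Gram matrix. The pairs $\sqrt n(G_{il},G_{jl})$ are then i.i.d. Gaussian with that Gram matrix as covariance. By a Chernoff bound, except with probability $e^{-cp}$, a constant fraction of them have both coordinates bounded away from zero.

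For a symmetric matrix $Y$, let $h=\max_S|\langle Y,A_S\rangle|$. Let $\|Y\|_{2,1}$ be the sum of the Euclidean norms of its rows, so that $|\langle Y,E\rangle|\le\|Y\|_{2,1}\|E\|$. By the separating hyperplane theorem, it suffices to prove that every symmetric $Y$ satisfies
$$\|Y\|_{2,1}\lesssim\sqrt p\,\log^6p\;h.\tag{15}$$

We first extract Taylor coefficients with a Markov-type inequality, a device also used for bounded polynomials on the cube (Bačkurs and Bavarian, 2014). For $x\in[0,1]^p$, consider
$$f(z)=\langle Y,zV(I+zGV)^{-1}\rangle=\sum_{j\ge1}(-1)^{j-1}z^j\langle Y,V(GV)^{j-1}\rangle,\qquad0\le z\le\frac1{2\|G\|}.$$
By (13), $|f|\le h$. Truncating at degree $\lceil\log_2p\rceil$ changes $f$ by $O(\|Y\|_{2,1}/p)$. The Markov brothers' inequality therefore gives
$$|\langle Y,V(GV)^{j-1}\rangle|\lesssim h'\log^{2j}p\quad(j=1,2,3),\qquad h':=h+\|Y\|_{2,1}/p .$$

These three expressions are homogeneous polynomials in $x$. Their symmetric coefficient arrays are $Y_{ii}$, $Y'_{ij}=Y_{ij}G_{ij}$, and $\Theta_{ijl}/3$, where
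$$\Theta_{ijl}=Y_{ij}G_{jl}G_{li}+Y_{jl}G_{li}G_{ij}+Y_{li}G_{ij}G_{jl}.$$
By polarization, and by splitting vectors into positive and negative parts, the associated multilinear forms obey the same bounds on $[-1,1]^p$, up to constants. Put independent random signs in all arguments but the first, and optimize the first. Khintchine's inequality gives
$$\sum_i|Y_{ii}|\lesssim h'\log^2p,\qquad\|Y'\|_{2,1}\lesssim h'\log^4p,\qquad\sum_i\|\Theta_{i\cdot\cdot}\|_F\lesssim h'\log^6p.\tag{16}$$

We now recover the off-diagonal entries of $Y$. For $i\ne j$,
$$\sum_{l\ne i,j}\Theta_{ijl}G_{jl}G_{li}=\omega_{ij}Y_{ij}+G_{ij}\sum_{l\ne i,j}\big(G_{il}^2Y'_{lj}+Y'_{il}G_{lj}^2\big).$$
Let $O_{ij}=G_{ij}^2$, and let $|Y'|$ be the entrywise absolute value of $Y'$. Cauchy–Schwarz and (14) give
$$|Y_{ij}|\lesssim\sqrt p\,\|\Theta_{ij\cdot}\|+\sqrt{p\log p}\;\big(O|Y'|+|Y'|O\big)_{ij}.$$
The matrix $O$ is symmetric and nonnegative, with row sums at most $\|G\|^2$. Multiplication by $O$ on either side is therefore bounded for $\|\cdot\|_{2,1}$. Summing row norms and using (16), we obtain
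$$\|Y\|_{2,1}\lesssim\sqrt p\,\log^6p\;\big(h+\|Y\|_{2,1}/p\big).$$
For large $p$ the last term can be absorbed on the left, which proves (15). ∎

We build the ensemble in batches of $l=\lceil p\log^{14}p\rceil$ members. By (13) and (2), there is a first batch of total weight at most $1$ that approximates $(G+\lambda I)^{-1}$ with operator norm error $e_1\lesssim\sqrt{(\log p)/l}$.

Suppose that $j$ batches leave an error matrix of norm $e_j$. Represent that matrix by Lemma E.1, and apply (2) to the representation. The result is a new batch of total weight $O(\sqrt p\log^6p\;e_j)$, after which the error is
$$e_{j+1}\lesssim\sqrt p\,\log^6p\,\sqrt{(\log p)/l}\;e_j\le e_j/\sqrt{\log p}.$$
The errors decrease geometrically, so the total weight of all batches is at most $1+O(1/\sqrt{\log p})$. By (12), for large $p$ the excess risk after $j$ batches is at most $e^{-3j}$. Taking $j=\lfloor k/l\rfloor\ge k/(3p\log^{14}p)$ proves the theorem. ∎

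## F PROOF OF PROPOSITION 4.1

Write column $j$ of the rescaled $X$ as $r\,e$ with $\|e\|=1$. Condition on $e$ and on the other columns $X_{-j}$, all of which are independent of $r$. Row $j$ of $F_w$ is $x^\top/r$ for a vector $x$ that does not depend on $r$. With $M=(X_{-j}X_{-j}^\top+\lambda I)^{-1}$, row $j$ of $F_{\rm r}$ is
$$\frac{\psi(r)}r\,e^\top M,\qquad\psi(r)=\frac{r^2}{1+r^2e^\top Me}.$$
Since $e^\top Me\le1/\lambda$, we have $\psi'\gtrsim1$ on $[1/2,2]$. With high probability $\|X_{-j}\|\lesssim1$, and then $\|Me\|\gtrsim1$.

The variable $r$ falls in each of $[1/2,1]$ and $[1+n^{-1/2},2]$ with probability bounded below. Throughout at least one of these intervals, $\|x-\psi(r)Me\|\gtrsim n^{-1/2}$. So each row of $F_w-F_{\rm r}$ has expected squared norm $\gtrsim1/n$, and $\mathcal E(w)\gtrsim\sigma^2p/n^2\gtrsim1/p$. ∎

## G PROOFS OF LEMMAS A.1 AND A.2

### G.1 Proof of Lemma A.1

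We use Theorem 3.1 of Krahmer et al. (2014). Let $\mathcal M$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $b$. Let $\gamma_2$ be its Talagrand functional for the operator norm. Then, for $x>0$,
$$\Pr\Big(\sup_{M\in\mathcal M}\big|\|Mg\|^2-\|M\|_F^2\big|\ge C\big(\gamma_2(\gamma_2+d_F)+d_Fb\big)+x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{b^2(\gamma_2+d_F)^2},\frac x{b^2}\Big\}\Big).$$

Adjoin the zero matrix to the family. By (2), the set $\{M_v:\|v\|_1\le1\}$ has metric entropy $O(b^2p\log p/s^2)$ at operator norm scale $s\le b$. By volume, its entropy is also at most $p^{O(1)}\log(3b/s)$. Dudley's integral therefore gives $\gamma_2\lesssim g_0:=b\sqrt p\log^{3/2}p$ for this set and all its subsets.

Apply the theorem to the subsets on which $\|M_v\|_F\le2^jg_0$, for $0\le j\le O(\log p)$, with $x=s2^jg_0^2$ and $s\ge1$. Except with probability $O(e^{-csp}\log p)$, the deviation of the squared norms on the $j$th subset is $O(s2^jg_0^2)$ for every $j$. For a given $v$, take the least admissible $j$. If $j=0$, take square roots. Otherwise, divide by $\|M_v\|_F>2^{j-1}g_0$. In both cases $|\|M_vg\|-\|M_v\|_F|\lesssim sg_0$. Integrating over $s$ proves the lemma. ∎

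### G.2 Proof of Lemma A.2

Pisier's inequality (Pisier, 1986, Theorem 2.2) states that, for a convex function $\Psi$, a polynomial map $f$, and an independent copy $g'$ of $g$,
$$\mathbb E\Psi\big(f(g)-\mathbb Ef\big)\le\mathbb E\Psi\big(\tfrac\pi2\nabla f(g)[g']\big).$$
Define
$$\vartheta_j(v)=\sum_{i=j}^h(\pi/2)^{i-j}\|\mathbb E\nabla^if_v\|_F,\qquad\xi_j=\sup_{\|v\|_1\le1}\big(\|\nabla^jf_v(g)\|_F-\vartheta_j(v)\big)_+ .$$
Since $\nabla^hf_v$ is constant, $\xi_h=0$. For $j<h$, the triangle inequality gives
$$\xi_j\le\sup_{\|v\|_1\le1}\big(\|\nabla^jf_v(g)-\mathbb E\nabla^jf_v\|_F-\tfrac\pi2\vartheta_{j+1}(v)\big)_+ .$$
The square of the right side is a convex function of the centered family $(\nabla^jf_S-\mathbb E\nabla^jf_S)_S$. Hence
$$\mathbb E\xi_j^2\le\frac{\pi^2}4\,\mathbb E\sup_{\|v\|_1\le1}\big(\|\nabla^{j+1}f_v(g)[g']\|_F-\vartheta_{j+1}(v)\big)_+^2 .$$
Applying Lemma A.1 to $g'$, conditionally on $g$, yields
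$$\mathbb E\xi_j^2\lesssim\mathbb E\xi_{j+1}^2+p\log^3p\;\mathbb Eb(g)^2 .$$
Downward induction on $j$ proves the lemma with $\xi=\xi_0$. ∎
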